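# Sharp Rates for Approximation of Convex and Smooth Sets by Sigmoidal Neural Networks in the $L^1$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many logistic neurons in a single hidden layer are needed to approximate the indicator function of a set in $L^1([0,1]^s)$. For every convex set and every $C^2$ domain, $O(\epsilon^{-(s-1)}\log^{s+2}(1/\epsilon))$ neurons give accuracy $\epsilon$. Conversely, for $s=2,3$, every $C^2$ domain requires at least $c\,\epsilon^{-(s-1)}$ neurons, whatever the activation function and the weights. For $s\ge4$ the same lower bound holds for networks with bounded output. This number is the square of what sign counting can certify for convex sets. In the plane we also find the exact exponent for boundaries of smoothness between one and two, when the output weights grow polynomially.

**Key words:** Mathematics of Neural Networks, Approximation Theory, Ridge Functions

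## 1 Introduction

Networks with one hidden layer are dense in the usual function spaces under very weak assumptions on the activation function ([2, 3]). The *complexity problem* asks for the number of neurons that a given accuracy requires. For functions of $s$ variables with smoothness $r$, the error of $n$ logistic neurons is known up to a logarithm. It is at most of order $n^{-r/s}$ by Mhaskar [4], and at least of order $(n\log n)^{-r/s}$ by Maiorov and Meir [5]. See [6, 7] for later work.

Montaña and Borges [1] raised the question of optimal approximation for classes of integrable functions that have no differentiability. They proposed lower bounds in $L^1$ through an oscillation invariant, in the tradition of Warren's sign counting [8]. General bounds of this type are also proved in [9].

The basic examples of such functions are indicators of sets. For convex sets, polynomial approximation and [4] give the error $n^{-1/s}$. Sign counting cannot give a lower bound larger than $n^{-2/(s-1)}$, which is the rate of approximation by polytopes ([10]). Deeper networks attain that rate for $C^2$ boundaries ([11]).

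We show that with one hidden layer the exponent is neither of these. It is

$$\frac1{s-1}.$$

Logistic networks attain it in every dimension. No activation function improves it in dimensions two and three, even for a single smooth set. In higher dimensions the same is true for networks with bounded output.

The closest earlier results concern radial functions in $L^2$. Candès [12] analysed radial singularities with ridgelets. Oskolkov [13] and Konovalov, Leviatan and Maiorov [14] compared ridge and polynomial approximation of radial functions, and Wang [15] recently applied this to ReLU networks. For a ball, the exponent in Theorem 1(b) below is known from this line of work. Worst-case ridge lower bounds for Sobolev classes are in [16], and a lower bound for balls in growing dimension is in [17].

The $L^2$ results do not determine the $L^1$ error in either direction. An $L^2$ error may be spread over the whole cube, or concentrated on a very small set. As far as we know, the sharp $L^1$ exponent is new even for a disc.

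Two questions remain open. For $s\ge4$ we do not obtain the matching $L^1$ lower bound when the output is unbounded. We also do not remove the logarithm from the bound of [5]. A bound without it is stated in [1], with the proof of the counting lemma omitted, and we make no use of that statement.

Section 2 states the results. Section 3 constructs test functions orthogonal to a given network. Section 4 proves the lower bounds and Section 5 the upper bounds.

## 2 Main Results

Let $s\ge2$, $d=s-1$, $I=[0,1]^s$ and $\sigma(t)=(1+e^{-t})^{-1}$. Norms are taken over $I$ unless stated otherwise. The networks with $n$ neurons form the set

$$\Pi_n=\Big\{x\mapsto\sum_{k=1}^n a_k\sigma(w_k\cdot x+b_k):\ a_k,b_k\in\mathbb R,\ w_k\in\mathbb R^s\Big\}.$$

For a function $f$ and a class $K$ put

$$\varepsilon_n(f)=\inf_{\Phi\in\Pi_n}\|f-\Phi\|_1,\qquad \varepsilon_n(K)=\sup_{f\in K}\varepsilon_n(f).$$

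We write $\varepsilon_n^A$ when the output weights are restricted by $|a_k|\le n^A$. The inner weights and thresholds remain free.

Let $\mathbb S$ be the unit sphere of $\mathbb R^s$. Let $\mathcal R_n$ consist of all sums $\sum_{k=1}^n\varphi_k(\theta_k\cdot x)$ with $\theta_k\in\mathbb S$ and $\varphi_k\in L^1_{\rm loc}(\mathbb R)$. It contains $\Pi_n$, as well as the networks with any other locally integrable activation.

**Definition 1.**

1. A *smooth domain* is a non-empty open set with $C^2$ boundary whose closure lies in $(0,1)^s$.
2. $\mathcal C_s$ is the class of indicators of compact convex subsets of $I$.
3. For $s=2$ and $1\le\beta\le2$, $\mathcal G_\beta$ is the class of indicators of the sets $\{x_2\ge\gamma(x_1)\}$, where $\gamma:\mathbb R\to[0,1]$ is $C^1$, $|\gamma'|\le1$, and $|\gamma'(u)-\gamma'(v)|\le|u-v|^{\beta-1}$ for $u\neq v$.

**Theorem 1.** *For every smooth domain $\Omega$ there is $c>0$ such that, for all $n\ge1$ and $\Phi\in\mathcal R_n$:*

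*(a) $\|1_\Omega-\Phi\|_1\ge c\,n^{-1}$ if $s=2$, and $\|1_\Omega-\Phi\|_1\ge c\,n^{-1/2}$ if $s\ge3$;*

*(b) $\|1_\Omega-\Phi\|_2^2\ge c\,n^{-1/(s-1)}$.*

**Theorem 2.** *Let $f\in\mathcal C_s$, or let $f$ be the indicator of a smooth domain. For every $n\ge2$ there is $\Phi\in\Pi_n$ with $\|\Phi\|_\infty\le C$ and*

$$\|f-\Phi\|_1\le C\Big(\frac{\log^{s+2}n}{n}\Big)^{1/(s-1)}.$$

*All its parameters are at most $Cn^2$ in absolute value. For $f\in\mathcal C_s$, the constant $C$ depends only on $s$.*

**Corollary 1.** *Let $K$ be $\mathcal C_s$, or let it consist of the indicator of one smooth domain. For $s=2,3$ and $n\ge2$,*

$$c\,n^{-1/(s-1)}\le\varepsilon_n(K)\le C\Big(\frac{\log^{s+2}n}{n}\Big)^{1/(s-1)}.\tag{1}$$

*For every $s\ge2$, (1) holds if the networks are required to satisfy $\|\Phi\|_\infty\le B$, for any sufficiently large fixed $B$. It also holds, with no restriction, for the squared $L^2$ error.*

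*Proof.* A ball is both convex and smooth. Combine Theorems 1 and 2 with $\|E\|_2^2\le\|E\|_\infty\|E\|_1$. ∎

For rougher boundaries in the plane the exponent decreases.

**Theorem 3.** *Let $s=2$, $1\le\beta\le2$, $A>0$ and $\epsilon>0$. Then, for $n\ge2$,*

$$c\,n^{-\beta/2-\epsilon}\le\varepsilon_n^A(\mathcal G_\beta)\le C\Big(\frac{\log^4n}{n}\Big)^{\beta/2}.$$

*Remark 1.* Every $f\in\mathcal C_s$ is within $Cn^{-2/(s-1)}$ in $L^1$ of the indicator of a polytope with $n$ facets ([10]). That indicator is an almost everywhere limit of functions $1_{\{\Phi\le1/2\}}$ with $\Phi\in\Pi_n$. Hence no argument that uses only the signs of $\Phi-1/2$ can prove (1). One further neuron in a second layer reduces the size from about $\epsilon^{-(s-1)}$ to $O(\epsilon^{-(s-1)/2})$.

We use $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and $H$ denotes the Heaviside function. The symbol $O(N^{-\infty})$ means $O(N^{-j})$ for every $j$. Constants never depend on $n$ or on the network.

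## 3 Partitions of the space of directions

We first separate the directions of a network from a fixed proportion of the sphere, using a bounded polynomial of low degree.

**Lemma 1.** *Fix a spherical cap $V$ of radius less than $\pi/4$. For each $n$ there is an integer $m\asymp n^{1/d}$ with the following property. For any $\theta_1,\dots,\theta_n\in\mathbb S$ there is a real homogeneous polynomial $P$ of degree $2m$ such that*

$$P(\theta_k)=0\quad(1\le k\le n),\qquad 0\le P\le1\ \text{on }\mathbb S,\qquad \int_VP\,d\theta\ge c.$$

*Proof.* In the concentric cap of half the radius choose points $\eta_1,\dots,\eta_{2n}$ at mutual angles at least $\delta=c_1n^{-1/d}$. For $\theta\in\mathbb S$, let $\alpha_j\in[0,\pi/2]$ be the angle between the lines $\mathbb R\theta$ and $\mathbb R\eta_j$. Put

$$p_j(\theta)=\Big(\frac{\sin\ell\alpha_j}{\ell\sin\alpha_j}\Big)^{2s}.$$

This is an even polynomial in $\theta\cdot\eta_j$ of degree less than $m=2s\ell$. It satisfies $0\le p_j\le\min\{1,(2/(\ell\alpha_j))^{2s}\}$, and $p_j\ge3/4$ when $\alpha_j\le c_2/\ell$.

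For a given $\theta$, at most one index has $\alpha_j<\delta/2$, and at most $C2^{id}$ indices have $\alpha_j\le2^i\delta$. Therefore

$$\sum_{\alpha_j\ge\delta/2}p_j(\theta)\le C(\ell\delta)^{-2s}\le\tfrac14$$

if $\ell=\lceil C_1/\delta\rceil$ with $C_1$ large.

The equations $\sum_jt_jp_j(\theta_k)=0$, $1\le k\le n$, cut out a non-empty polytope in $[-1,1]^{2n}$. At a vertex $t$, at least $n$ coordinates equal $\pm1$. The polynomial $q=\sum_jt_jp_j$ vanishes at every $\theta_k$ and satisfies $|q|\le5/4$ on $\mathbb S$. Moreover $|q|\ge1/2$ on $n$ disjoint caps of radius $c_2/\ell$ inside $V$.

Thus $(4q/5)^2$ has the required properties on $\mathbb S$. It is even, so multiplying its homogeneous parts by powers of $|\theta|^2$ makes it homogeneous of degree $2m$. ∎

### 3.1 Test functions that annihilate a network

The operator $P(\partial)$ annihilates ridge functions in the directions $\theta_k$. This classical fact underlies the density theorem in [18]. We need it in a form that acts boundedly and almost preserves supports. Exact orthogonality matters, because the weights are unrestricted.

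**Lemma 2.** *Let $P$ be as in Lemma 1, $\delta_0>0$ and $N=16m/\delta_0$. There is a function $\omega:[0,\infty)\to[0,1]$, with $1-\omega\le4^{-m}$ on $[N,\infty)$, that has the following property. For real $w\in C_c^\infty(\mathbb R^s)$ define $g$ by*

$$\hat g(\xi)=P(\xi/|\xi|)\,\omega(|\xi|)\,\hat w(\xi).$$

*Then $g$ is real, smooth and supported within distance $\delta_0$ of $\operatorname{supp}w$. It is orthogonal to $\varphi(\theta_k\cdot x)$ for every $k$ and every $\varphi\in L^1_{\rm loc}(\mathbb R)$.*

*Proof.* Put

$$u(r)=\Big(\frac{\sin(4r/N)}{4r/N}\Big)^2,\qquad \omega=\sum_{j=0}^m\binom{2m}{j}u^j(1-u)^{2m-j}.$$

For $r\ge N$ we have $u\le1/16$, so $1-\omega\le4^m16^{-m}$.

Since $(1-u)^m$ divides $\omega$, the function $W(r)=\omega(r)/r^{2m}$ is even and entire. It is bounded by a constant times $e^{\delta_0|\operatorname{Im}r|}$. For $\zeta\in\mathbb C^s$ we have $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. Hence $W(\sqrt{\zeta\cdot\zeta})$ is entire and bounded by a constant times $e^{\delta_0|\operatorname{Im}\zeta|}$.

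By the Paley–Wiener–Schwartz theorem ([19, Theorem 7.3.1]), it is the Fourier transform of a distribution $T$ supported in the ball of radius $\delta_0$. Thus $g=(-1)^mP(\partial)(T*w)$. Finally,

$$P(\partial)[\varphi(\theta_k\cdot x)]=P(\theta_k)\,\varphi^{(2m)}(\theta_k\cdot x)=0$$

in the sense of distributions. ∎

## 4 Lower bounds for $\varepsilon_n$

### 4.1 Proof of Theorem 1

By monotonicity it suffices to treat large $n$.

**A curved part of the boundary.** Let $K$ be the convex hull of $\overline\Omega$ and $h(\xi)=\max_{x\in K}\xi\cdot x$. At a point of $\overline\Omega$ farthest from the origin, all principal curvatures are positive, and the supporting hyperplane meets $\overline\Omega$ only there.

For directions near that normal, the maximum defining $h$ is therefore attained only near that point. There the Gauss map is a $C^1$ diffeomorphism, with inverse $\nabla h$. We obtain a small cap $U$ with two properties.

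(i) $h$ is $C^2$ near $\overline U$, and its Hessian at $\theta$ is positive definite on $\theta^\perp$.

(ii) Let $A_\theta(t)$ be the $d$-volume of $\Omega\cap\{\theta\cdot x=h(\theta)-t\}$. Uniformly in $\theta\in U$,

$$A_\theta(t)=(\kappa(\theta)+o(1))\,t^{d/2}\quad(t\downarrow0),\qquad c\le\kappa(\theta)\le C.$$

Also $A_\theta(t)\le Ct^{d/2}$ for all $t>0$, and $A_\theta(t)=0$ for $t<0$.

Property (ii) follows from the second order Taylor expansion of the boundary at the point of contact.

Fix a smaller cap $V$ and $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $V$. Fix $\delta_0$ so that the $4\delta_0$-neighbourhood of $K$ lies in $I$. Given $\Phi\in\mathcal R_n$, apply Lemmas 1 and 2 to its directions. Then $N\asymp m\asymp n^{1/d}$.

**The test function.** Let $\varrho$ be a smooth even probability density supported in the unit ball. Put $\rho=N^{-2/3}$ and

$$h_N(\xi)=\int h(\xi+\rho|\xi|u)\varrho(u)\,du.$$

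This function is smooth off the origin and homogeneous of degree one. Since $h$ is Lipschitz and $\nabla h\in K$ almost everywhere, for $1\le|\xi|\le2$ we have

$$\operatorname{dist}(\nabla h_N,K)\le C\rho,\qquad |\partial^\alpha h_N|\le C_\alpha\rho^{1-|\alpha|}\quad(|\alpha|\ge1).\tag{2}$$

By (i), $|h_N-h|\le C\rho^2=o(1/N)$ on $U$.

Choose a real $\psi$ with $\hat\psi\in C_c^\infty(\{1<|\tau|<2\})$ and $\int_0^\infty\psi(-t)t^{d/2}dt=1$. Such a function exists. Otherwise, by homogeneity, the Fourier transform of $t_+^{d/2}$ would be supported at zero, and $t_+^{d/2}$ would be a polynomial.

Put $\psi_\theta(x)=\psi(N(\theta\cdot x-h_N(\theta)))$ and

$$v=\int_{\mathbb S}\chi(\theta)\psi_\theta\,d\theta,\qquad G=\int_{\mathbb S}P(\theta)\chi(\theta)\psi_\theta\,d\theta.$$

Fourier inversion and polar coordinates give

$$v(x)=\frac1\pi\operatorname{Re}\int_{\mathbb R^s}|\xi|^{-d}\chi(\xi/|\xi|)\,\hat\psi(|\xi|)\,e^{iN(x\cdot\xi-h_N(\xi))}d\xi.\tag{3}$$

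Thus $\hat v$ is supported in $N\le|\xi|\le2N$ and $|\hat v|\le CN^{-s}$. Since $P$ is even, $\hat G=P(\xi/|\xi|)\hat v$. In particular,

$$\|G\|_{L^2(\mathbb R^s)}\le CN^{-s/2}.\tag{4}$$

**Localization.** Let $\zeta$ be a fixed smooth cutoff, equal to one within distance $2\delta_0$ of $K$ and zero beyond distance $3\delta_0$. Where $\zeta\ne1$, (2) gives $|x-\nabla h_N(\xi)|\ge c(1+|x|)$. Each integration by parts in (3) then gains a factor

$$\frac{C}{N\rho(1+|x|)}=\frac{CN^{-1/3}}{1+|x|}.$$

Derivatives in $x$ cost only powers of $N$. Hence every Schwartz seminorm of $e=(1-\zeta)v$ is $O(N^{-\infty})$.

Apply Lemma 2 with $w=\zeta v$. The resulting $g$ is supported in $I$, is orthogonal to $\Phi$, and satisfies $|\hat g-\hat G|\le4^{-m}|\hat v|+|\hat e|$. Consequently

$$\|g-G\|_\infty=O(N^{-\infty}),\qquad \int_I(1_\Omega-\Phi)\,g=\int_\Omega g.\tag{5}$$

**Correlation with $\Omega$.** By (ii) and dominated convergence, uniformly on $U$,

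$$\int_\Omega\psi_\theta=\frac1N\int_0^\infty\psi(-t+o(1))A_\theta(t/N)\,dt=N^{-1-d/2}(\kappa(\theta)+o(1)).$$

Since $P\chi\ge0$ and $\int P\chi\ge c$, we get

$$\int_\Omega g\ge cN^{-1-d/2}.\tag{6}$$

By (4), (5), (6) and Cauchy–Schwarz, $\|1_\Omega-\Phi\|_2\ge cN^{-1/2}$. This proves (b).

**The uniform norm.** Let $\nu=1/2$ if $d=1$, and $\nu=1$ if $d\ge2$. We claim that, uniformly in $x$,

$$|\{\theta\in U:|\theta\cdot x-h(\theta)|\le t\}|\le Ct^\nu.\tag{7}$$

Rotate so that $U$ consists of the directions of the vectors $(a,1)$, with $a$ in a small ball $B\subset\mathbb R^d$. By (i), the function $F(a)=h(a,1)-x\cdot(a,1)$ has Hessian at least $\lambda\,\mathrm{Id}$ on $\overline B$, with $\lambda>0$ independent of $x$.

Take polar coordinates about the minimum point of $F$ on $\overline B$. Along each ray in $B$ we have $\partial_rF\ge\lambda r$. So the part of the ray where $|F|\le2t$ is an interval $[r_1,r_2]$ with $r_2^2-r_1^2\le Ct$. For $d=1$ its length is at most $C\sqrt t$. For $d\ge2$ we have $\int_{r_1}^{r_2}r^{d-1}dr\le Ct$. This proves (7).

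Summing (7) over dyadic values of $t$ gives

$$|G(x)|\le C\int_U(1+N|\theta\cdot x-h(\theta)|)^{-2}d\theta\le CN^{-\nu}.$$

By (5) and (6), $\|1_\Omega-\Phi\|_1\ge cN^{\nu-1-d/2}$. This is $cN^{-1}$ for $d=1$ and $cN^{-d/2}$ for $d\ge2$, which proves (a). ∎

### 4.2 The lower bound in Theorem 3

Here we use the thresholds of the neurons as well as their directions. Put $J=\lceil3\sqrt n\rceil$, $T=J^\epsilon$ and $R=JT$. In a plane with coordinates $(Y,Z)$ let

$$f=H(Z-\cos Y),\qquad Q=[-C_0R,C_0R]^2,$$

where $C_0$ is a large constant. We show that, for large $n$, every $\Phi\in\Pi_n$ with $|a_k|\le n^A$ satisfies

$$\int_Q|f-\Phi|\ge cR.\tag{8}$$

Write each neuron that depends on $Z$ as $\sigma(\lambda_k(Z+p_kY-t_k))$. Divide $[1,2]\times[-R,R]$ into $J\times J$ equal closed cells. At most $4n\le J^2/2$ of them contain a point $(p_k,t_k)$.

On every other cell place a rescaled copy of a fixed smooth non-negative bump, supported in the concentric cell of half the size. The sum $u(p,t)$ of these bumps satisfies

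$$\iint u\ge cR,\qquad |\partial_p^i\partial_t^ju|\le C_{ij}J^iT^{-j},\qquad u(p_k,t)=0\ \text{ for }|t-t_k|<T/2.$$

Fix $\chi\in C_c^\infty((1/2,3/2))$ equal to one near $1$. Define a complex Schwartz function $g$ by

$$\hat g(\xi,\tau)=\chi(\xi)\int u(p,t)\,e^{-it(\tau-1/p)}dt,\qquad p=\xi/\tau,$$

with $\hat g=0$ for $\tau\le0$. It has four properties.

*It is bounded.* In the inversion formula use the variables $(p,\tau)$. For fixed $p$, the integral over $\tau$ is a convolution of $u(p,t)e^{it/p}$ with the inverse transform of $\tau\chi(p\tau)$, evaluated at $Z+pY$. These kernels are bounded in $L^1$ for $1\le p\le2$. Hence $|g|\le C$.

*It is negligible outside $Q$.* For fixed $t$, the phase in the inversion formula is $Y\xi+Z\tau-t(\tau-\tau/\xi)$. If $X=(Y,Z)\notin Q$, its gradient in $(\xi,\tau)$ has length at least $|X|/2$. Integration by parts gives $|g(X)|\le C_jR(J/|X|)^j$. Hence $\int_{\mathbb R^2\setminus Q}|g|=O(R^{-\infty})$.

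*It is almost orthogonal to each neuron.* The projection $g_p(t)=\int g(Y,t-pY)\,dY$ has Fourier transform $\hat g(p\tau,\tau)$. It vanishes unless $1\le p\le2$.

For such $p$, consider the transform of $u(p,t)e^{it/p}$. Where $\chi(p\tau)\ne1$, this transform and its derivative are $O(R^2(T|\tau-1/p|)^{-j})$ for every $j$. Thus $g_p$ differs from $u(p,t)e^{it/p}$ by $O(R^{-\infty})$ in $L^1(\mathbb R)$.

Uniformly in $\lambda$ we have $|\partial_t^j\sigma(\lambda t)|\le C_j|t|^{-j}$. Integration by parts therefore gives

$$\int u(p_k,t)\,\sigma(\lambda_k(t-t_k))\,e^{it/p_k}dt=O(RT^{-j})$$

for every $j$. Neurons independent of $Z$ are orthogonal to $g$, because $\hat g(\xi,0)=0$. Since $\sum|a_k|\le n^{A+1}$, we conclude that $\int_Qg\Phi=O(R^{-\infty})$.

*It is correlated with $f$.* In the Fourier series of $f$ in $Y$, only the term with $e^{-iY}$ contributes to $\int gf$. Its coefficient is $-\pi^{-1}\sqrt{(1-Z^2)_+}$. The Fourier transform of this coefficient is at most $-c$ on $[-1,1]$. Also, $\hat g(1,\tau)=\int u(1/\tau,t)\,dt$ is non-negative and supported in $[1/2,1]$. Parseval's formula gives $|\int gf|\ge c\iint u\ge cR$.

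These four properties imply (8).

Now put $W=2C_0R$ and $\delta=W^{-\beta}/2$. The map

$$x_1=\tfrac12+Y/W,\qquad x_2=\tfrac12+\delta Z$$

sends $Q$ into $I$ and does not change the output weights. It turns $f$ into a member of $\mathcal G_\beta$. Its Jacobian is $\delta/W$, so

$$\varepsilon_n^A(\mathcal G_\beta)\ge c\delta\ge c\,n^{-\beta(1+\epsilon)/2}\ge c\,n^{-\beta/2-\epsilon}.\qquad∎$$

## 5 Approximation in the $L^1$ norm

We replace the boundary locally by hyperplanes, as in Donoho's wedgelets [20]. There are about $r^{-d}$ pieces at scale $r$. The main point is that each piece costs only about $r^{-d}$ neurons, including the cancellation needed over the rest of the cube.

For an integer $L\ge s$, call a function *$L$-regular* if its derivatives of order $j\le L$ are bounded by $C(CL)^j$. By Leibniz's rule, products of a fixed number of such functions are $L$-regular.

**Lemma 3.** *Let $F:\mathbb R\to\mathbb R$ have an $L$-regular Fourier transform supported in $[-2,2]$. There are real numbers $c_p=O(1/L)$ such that*

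$$\sup_{t\in\mathbb R}\Big|F(t)-\sum_{|p|\le CL^2}c_p\,\sigma(t-p/L)\Big|\le CLe^{-L}.$$

*Proof.* The Fourier transform of $\sigma'$ is $\pi\tau/\sinh\pi\tau$. Hence $F=G*\sigma$, where $\hat G(\tau)=i\pi^{-1}\sinh(\pi\tau)\hat F(\tau)$. Indeed, both sides have the same derivative and vanish at $-\infty$.

The function $G$ is entire. Integrating by parts $L$ times gives

$$|G(u+iv)|\le C\min\{1,(CL/|u|)^L\}\qquad(|v|\le1).\tag{9}$$

In the same strip $\sigma$ is analytic and bounded by one. Shifting the contour, the Fourier transform of $u\mapsto G(u)\sigma(t-u)$ is at most $CLe^{-|\tau|}$. Poisson summation then gives

$$F(t)=\frac1L\sum_{p\in\mathbb Z}G(p/L)\,\sigma(t-p/L)+O(Le^{-2\pi L}).$$

By (9), the terms with $|p|>CL^2$ contribute $O(Le^{-L})$ if $C$ is large. ∎

Let $(y,z)\in\mathbb R^d\times\mathbb R$ be any orthonormal coordinates, so that $|y|,|z|\le\sqrt s$ on $I$. For small $r>0$, let $j$ range over the points of $\mathbb Z^d$ with $|rj|_\infty\le\sqrt s+1$. Put $Q_j=rj+[-r,r]^d$.

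**Proposition 1.** *Let $\gamma:\mathbb R^d\to\mathbb R$ be measurable. Let $\ell_j$ be affine functions bounded by $B$ on $\{|y|\le\sqrt s\}$. There is a network $\Phi$ with at most $Cr^{-2d}\log^{s+2}(1/r)$ neurons such that $\|\Phi\|_\infty\le C$ and*

$$\|H(z-\gamma(y))-\Phi\|_1\le Cr^2+\sum_j\int_{Q_j}|\gamma-\ell_j|.\tag{10}$$

*Its output weights are $O(1)$ and its other parameters are $O(r^{-3})$. The constants depend only on $s$ and $B$.*

*Proof.* Take $L=\lceil C_1\log(1/r)\rceil$ with $C_1$ large. We use the standard cutoffs obtained by repeated convolution ([19, §1.3]). Let $\eta$ be the convolution of $1_{[-1/2,1/2]}$ with $L$ copies of $L\,1_{[-1/(2L),1/(2L)]}$.

The function $\eta$ is non-negative, $L$-regular and supported in $[-1,1]$. Its integer translates sum to one, and $|\hat\eta(\xi)|\le\min\{1,(2L/|\xi|)^L\}$. Put $\chi(y)=\prod_i\eta(y_i)$ and $\chi_j(y)=\chi(y/r-j)$. Then $\sum_j\chi_j=1$ on $I$.

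**Smoothing the step.** Let $\vartheta(\tau)=\eta(\tau-1)+\eta(\tau)+\eta(\tau+1)$. It is an average of indicators $1_{[-a,a]}$ with $1\le a\le2$.

Let $S$ be the primitive of its inverse Fourier transform with $S(0)=1/2$. Then $S$ is the corresponding average of the functions $\frac12+\frac1\pi\int_0^{at}\frac{\sin u}{u}du$. Therefore

$$|S(t)-H(t)|\le\frac{C}{1+|t|},\qquad |S(t)-\tfrac12|\le|t|.$$

Choose a power of two $\Lambda\in[r^{-3},2r^{-3}]$. Put $t_j=z-\ell_j(y)$ and

$$\Psi=\tfrac12+\sum_j\chi_j(y)\big(S(\Lambda t_j)-S(t_j/\Lambda)\big).$$

This function is bounded by a constant. Integrating first in $z$, we find

$$\|H(z-\gamma)-\Psi\|_1\le\sum_j\int_{Q_j}|\gamma-\ell_j|+\frac{C\log\Lambda}{\Lambda}.$$

It remains to approximate $\Psi$ uniformly on $I$ within $r^2$.

**Passing to ridge functions.** Let $\psi(t)=S(t)-S(t/2)$. Its transform $(\vartheta(\tau)-\vartheta(2\tau))/(i\tau)$ is $L$-regular and supported in $1/2\le|\tau|\le2$. By telescoping,

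$$S(\Lambda t)-S(t/\Lambda)=\sum_\lambda\psi(\lambda t),$$

where $\lambda$ runs over the $O(L)$ powers of two in $(1/\Lambda,\Lambda]$.

Set $\kappa=1/(2s)$. For $1/2\le|\tau|\le2$, periodize $\chi_j$ with period $2\pi/(\kappa|\tau|)$ in each variable. The period is at least $2\pi s$, so this does not change $\chi_j$ on $I$. The Fourier series reads

$$\chi_j(y)=\Big(\frac{\kappa r|\tau|}{2\pi}\Big)^d\sum_{k\in\mathbb Z^d}\hat\chi(\kappa r\tau k)\,e^{i\kappa\tau k\cdot(y-rj)}.$$

Multiply by $(2\pi)^{-1}\hat\psi(\tau)e^{i\tau\lambda t_j}$ and integrate in $\tau$. On $I$ we obtain the exact identity

$$\chi_j(y)\,\psi(\lambda t_j)=\sum_{k\in\mathbb Z^d}F_k\big(\lambda t_j+\kappa k\cdot(y-rj)\big),\tag{11}$$

where

$$\hat F_k(\tau)=\Big(\frac{\kappa r|\tau|}{2\pi}\Big)^d\hat\chi(\kappa r\tau k)\,\hat\psi(\tau).$$

Each $F_k$ is real, and its argument in (11) is an affine function of $x$.

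**Counting neurons.** By the decay of $\hat\eta$, the terms with $|k|_\infty>4eL/(\kappa r)$ contribute $O(L^de^{-L})$ to (11).

For the other terms, $|\kappa rk|\le CL$. Since $\chi$ is supported in $[-1,1]^d$, the function $\tau\mapsto\hat\chi(\kappa r\tau k)$ is then $L$-regular. So is $\hat F_k$, and Lemma 3 applies to $F_k$.

There are $O(r^{-d})$ indices $j$, $O(L)$ values of $\lambda$ and $O((L/r)^d)$ values of $k$. Each triple costs $O(L^2)$ neurons, and the constant $1/2$ costs one. The total is $O(r^{-2d}L^{s+2})$.

The uniform error is $O(r^{-2d}L^{s+1}e^{-L})$, which is at most $r^2$ when $C_1$ is large. The bounds on the parameters follow from (11) and Lemma 3. ∎

### 5.1 Proof of Theorem 2 and of the upper bound in Theorem 3

**Convex graphs.** Let $\gamma:\mathbb R^d\to\mathbb R$ be convex, and let $\ell_j$ be a supporting affine function at $rj$. For $|u|_\infty\le r$,

$$0\le(\gamma-\ell_j)(rj+u)\le\gamma(rj+u)+\gamma(rj-u)-2\gamma(rj).$$

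The right side is non-negative and convex in $u$. It is therefore at most the sum of its values at the vertices $u=re$, $e\in\{-1,1\}^d$.

For fixed $e$, these second differences telescope along each lattice line in direction $e$, to a sum $O(r)$. There are $O(r^{1-d})$ such lines. Hence

$$\sum_j\int_{Q_j}|\gamma-\ell_j|\le Cr^2.\tag{12}$$

The constant depends only on $s$ and on the Lipschitz constant of $\gamma$ on a fixed bounded set. By subtraction, (12) also holds, with suitable $\ell_j$, for differences of convex functions.

By Proposition 1, the epigraph of such a function is approximated within $Cr^2$ by $Cr^{-2d}\log^{s+2}(1/r)$ neurons. Choosing $r^{2d}\asymp\log^{s+2}n/n$ gives the bounds of Theorem 2. (For bounded $n$ take $\Phi=0$.) It remains to write $f$ as a signed sum of boundedly many such epigraphs and a constant.

**Convex sets.** We use a form of the Brianchon–Gram relation. Let $e_0,\dots,e_s\in\mathbb S$ be the vertices of a regular simplex. For non-empty $E\subset\{0,\dots,s\}$ put

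$$C_E=\{x:e_i\cdot x\le0\ \text{for all } i\in E\}.$$

The half-spaces $C_{\{i\}}$ cover $\mathbb R^s$, and their intersection is $\{0\}$.

The Euler characteristic is additive on finite unions of compact convex sets, and equals one on each non-empty compact convex set ([21, Ch. 5]). Let $K\subset I$ be non-empty, compact and convex. Inclusion–exclusion for the covering of $x-K$ by these half-spaces gives

$$1=\sum_{E\ne\emptyset}(-1)^{|E|+1}\,1_{K+C_E}(x).$$

The term with $E=\{0,\dots,s\}$ is $\pm1_K$. If $i\notin E$, then $C_E$ contains the ball of radius $1/s$ about $e_i$. So $K+C_E$ is the epigraph, in direction $e_i$, of a convex function with Lipschitz constant at most $s$. Its value at the origin is bounded in terms of $s$. This proves Theorem 2 uniformly on $\mathcal C_s$.

**Smooth domains.** Triangulate $I$ so finely that each simplex $\Delta$ meeting $\partial\Omega$ lies in a chart where $\Omega=\{z>\gamma(y)\}$. Rotate that chart slightly, so that no facet of $\Delta$ is parallel to the $z$-axis. Extend $\gamma$ to $\mathbb R^d$ with bounded second derivatives. It is then a difference of convex functions.

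We have $\Delta=\{\gamma^-\le z\le\gamma^+\}$, where $\gamma^-$ is a maximum and $\gamma^+$ a minimum of affine functions. With $\gamma_1=\max(\gamma,\gamma^-)$, almost everywhere

$$1_{\Omega\cap\Delta}=H(z-\gamma_1)-H\big(z-\max(\gamma_1,\gamma^+)\big).$$

Differences of convex functions are closed under maxima, because

$$\max(u_1-v_1,u_2-v_2)=\max(u_1+v_2,u_2+v_1)-v_1-v_2.$$

The simplices contained in $\Omega$ are convex sets. This completes the proof of Theorem 2.

**The class $\mathcal G_\beta$.** Let $\ell_j$ be the tangent line to $\gamma$ at $rj$. The sum in (10) is $O(r^\beta)$. Proposition 1 with $d=1$ gives the error $Cr^\beta$ with $Cr^{-2}\log^4(1/r)$ neurons and bounded output weights. This is the upper bound in Theorem 3. ∎
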